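\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\LOO}{\mathcal O}
\newcommand{\calC}{\mathcal C}
\newcommand{\calT}{\mathcal T}
\newcommand{\calR}{\mathcal R}
\newcommand{\bb}{\mathbf b}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\numberwithin{equation}{section}
\title{The Exact Minimax Regret of Projection-Free\\ Online Convex Optimization for Every Oracle Schedule}
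\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The regret of projection-free online convex optimization is known, up to constant factors, as a function of how many linear optimization calls the learner may make. We ask how it depends on \emph{when} the calls are made, and determine it exactly. For convex $G$-Lipschitz losses, diameter at most $D$, any horizon $T$, and any schedule of calls, the dimension-free minimax regret equals $GD$ times the value of an explicit convex path problem in the plane. A deterministic method that stores three vectors attains this value. No randomized learner improves on it, even against oblivious linear losses. With one call between consecutive rounds, the minimax regret is $GD(T^{3/4}+o(1))$; earlier bounds placed the leading constant between $0.2$ and $1.755$. Reversing the schedule of calls between rounds leaves the minimax regret unchanged. If $1\ll Q\ll T^2$ calls arrive with density $\varphi$, the regret is asymptotic to $GD\,TQ^{-1/4}(\int\varphi^{-1/3})^{3/4}$. In the same range, the leading constant is one for deterministic learners that time their own calls under total and per-round budgets.
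\end{abstract}

\section{Introduction}\label{sec:intro}
A projection-free online learner builds its decisions from the replies of a linear optimization oracle. With one call per round, online Frank--Wolfe has regret $O(GDT^{3/4})$ \citep{hazan2012}, compared with $O(GD\sqrt T)$ when projections are available \citep{zinkevich2003}. This loss is unavoidable in high dimension \citep{aggarwal2026,sinha2026,weibel2026}. In particular, \citet{aggarwal2026} shows that with $Q$ calls in total and $B$ calls per round, the minimax regret lies between $1/100$ and $6$ times
\[
 GD\,\Psi(T,1+\min\{Q,BT\}),\qquad \Psi(T,q)=\max\{\sqrt T,\,Tq^{-1/4}\}.
\]

That formula depends only on the number of usable calls, because both budgets allow the calls to be spread evenly. Oracle access may instead be uneven: a solver can be shared, interrupted, or faster in some periods than in others. What is the best regret for a given schedule of calls? For example, is it better to have most calls early, when their replies can be reused for longer, or late, when more losses are known?

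We answer these questions with an equality. Let the schedule $\bb$ allow $b_t$ calls between rounds $t$ and $t+1$. Consider a point $(\alpha,\beta)$ moving in the nonnegative quadrant, and write $W=\alpha+\beta$. At each round the point moves by $(-\lambda,\lambda)$ for some $\lambda>0$, and at each call it may move anywhere. Writing $\Delta$ for the change during one move, our main result is
\begin{equation}\label{eq:intro}
 \frac{\calR(\bb;G,D)}{GD}=\min\Bigg\{\sum_{\text{rounds}}\frac1{4\lambda}
 +\frac{W_{\rm start}+W_{\rm end}}2
 +\frac12\sum_{\text{calls}}\max\Big\{(\Delta\sqrt\alpha)^2+(\Delta\sqrt\beta)^2,\ |\Delta W|\Big\}\Bigg\}.
\end{equation}
The left side is the normalized minimax regret over all randomized learners. The right side is a convex program with two variables per round or call.

\paragraph{Technical novelty: a potential that loses nothing.}
The method keeps a feasible action, an unconstrained estimate of the comparator, and a weighted average of the starting point and past replies. The numbers $\alpha$ and $\beta$ weight the squared distances from the first two vectors to the comparator. The third vector lets the analysis use the diameter bound between an old reply and a new one, as well as between a reply and the comparator. With one call per round, the action moves toward each reply while the estimate moves away from it. The average is accumulated during the first half of the horizon and enters the queries during the second half.

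\paragraph{Technical novelty: hard instances from the dual program.}
The dual variables of \eqref{eq:intro} are squared distances and inner products, linked by $2\times2$ matrix inequalities. Every dual solution is realized by a polytope that uses one new plane for each round or call. Hiding these planes at random, and surrounding the vertices by balls of decreasing radii, makes the polytope hard for every learner at an arbitrarily small loss. Convex duality then closes the gap at every finite horizon.

\paragraph{Contributions.}
\begin{enumerate}
\item Theorem~\ref{thm:exact} proves \eqref{eq:intro}. Proposition~\ref{prop:upper} gives the optimal method, and Lemmas~\ref{lem:dual}--\ref{lem:hide} give the matching instances.
\item Corollary~\ref{cor:reverse} shows that the regret is invariant under time reversal. Corollary~\ref{cor:one} determines the one-call regret up to a vanishing additive error. Proposition~\ref{prop:queue} and Corollary~\ref{cor:density} evaluate uneven schedules.
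\item Theorem~\ref{thm:joint} treats learners that choose the timing themselves. It gives leading constant one under a per-round cap and, for deterministic learners, under joint budgets.
\end{enumerate}

\section{Related work}\label{sec:related}
\paragraph{Total and per-round budgets.}
Blocked approximate projections trade oracle calls against regret \citep{garber2022}. \citet{aggarwal2026} determines the order of this tradeoff under simultaneous budgets. We use that paper's oracle-only model, together with its method of constraining actions through feasibility on a finite family of smaller bodies. \citet{weibel2026} also obtain the order for a constant per-round cap. Neither paper determines the regret of a general schedule.

\paragraph{Leading constants.}
For one call per round, \citet{weibel2025} prove the upper bound $4\cdot3^{-3/4}GDT^{3/4}$ and use semidefinite programming to design fixed-coefficient methods numerically. \citet{sinha2026} proves the lower constant $2^{-1/4}$ for deterministic learners and asks how far the gap can be narrowed. That paper also certifies regret at least $1.18\,GDT^{3/4}$ for the tuned method of \citet{weibel2025} at several horizons. \citet{weibel2026} prove the lower constants $4^{-1/4}$ for span methods and $0.2$ for randomized learners. From a numerical evaluation of their instance, they suggest a true constant near one. Corollary~\ref{cor:one} proves that the minimax constant is one. Table~\ref{tab:comparison} collects these bounds.

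\paragraph{Lower-bound mechanism and proof ingredients.}
Chains of vertices that tie on every previously revealed direction are due, in this setting, to \citet{sinha2026} and \citet{weibel2026}. The tent function in Lemma~\ref{lem:energy} also shapes the latter instance. Those papers analyze particular chains; we optimize over chains and prove that the optimum is achievable by a learner. Hiding a chain in high dimension is standard \citep{woodworth2016}. Reading an algorithm from the multipliers of a worst-case program is an idea from performance estimation, especially \citet{drori2020}. Exact minimax values were previously known for smooth convex minimization \citep{drori2017} and for online games on a known ball \citep{abernethy2008}. A time-reversal correspondence between offline gradient methods appears in \citet{kim2023}.

\begin{table}[t]
\centering\small
\caption{Regret divided by $GD$ with one call per round. \citet{aggarwal2026} allows the call on either side of the action; Theorem~\ref{thm:joint} covers that convention.}\label{tab:comparison}
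\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Work}&\textbf{Lower bound}&\textbf{Learners covered}&\textbf{Upper bound}\\
\midrule
\citet{weibel2025}&--&--&$1.755\,T^{3/4}$\\
\citet{aggarwal2026}&$0.008\,T^{3/4}$&Randomized&$5\,T^{3/4}$\\
\citet{sinha2026}&$0.84\,T^{3/4}$&Deterministic&--\\
\citet{weibel2026}&$0.2\,T^{3/4}$&Randomized&$4.8\,T^{3/4}$\\
\midrule
Corollary~\ref{cor:one}&$T^{3/4}$&Randomized&$T^{3/4}+o(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{System model and preliminaries}\label{sec:model}
\subsection{Online protocol and oracle access}
The learner receives a finite-dimensional Euclidean space, numbers $T,G,D$, and a ball with center $c$ and positive radius. An unknown compact convex set $K$ contains this ball and has diameter at most $D$. The only other access to $K$ is a fixed measurable oracle $\LOO_K(\theta)\in\arg\min_{x\in K}\ip\theta x$. In round $t$ the learner plays $x_t$ and is then shown a globally defined convex $G$-Lipschitz loss $f_t$ in full. Its regret is
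\[
 \Reg_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in K}\sum_{t=1}^Tf_t(u).
\]
Queries and actions are measurable functions of past observations and a random seed.

\begin{definition}[Admissibility]
A \emph{schedule} is a vector $\bb=(b_0,\dots,b_{T-1})$ of nonnegative integers. A learner is admissible for $\bb$ if it makes at most $b_0$ calls before playing $x_1$, makes at most $b_t$ calls between seeing $f_t$ and playing $x_{t+1}$, and plays in $K$ almost surely on every instance consistent with its input.
\end{definition}

\subsection{Minimax regret, plans, and elementary inequalities}
Let $\calR(\bb;G,D)$ be the infimum over admissible learners of the worst-case expected regret. The worst case is over dimensions, supplied balls, bodies, oracles, and fixed loss sequences. Rescaling gives $\calR(\bb;G,D)=GD\,\calR(\bb;1,1)$, and likewise for the other minimax values below.

Put $Q=\sum_tb_t$ and $N=T+Q$. Number the rounds and the permitted calls in temporal order as \emph{events} $1,\dots,N$. Let $\calT$ be the set of rounds and $\calC$ the set of calls. The \emph{price} of a move from $(\alpha,\beta)$ to $(\alpha',\beta')$ in $[0,\infty)^2$ is
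\begin{equation}\label{eq:price}
 \nu=\max\{\nu^0,|W'-W|\},\qquad
 \nu^0=(\sqrt{\alpha'}-\sqrt\alpha)^2+(\sqrt{\beta'}-\sqrt\beta)^2,
\end{equation}
where $W=\alpha+\beta$ and $W'=\alpha'+\beta'$. Since $(\sqrt{\alpha'}-\sqrt\alpha)^2\le|\alpha'-\alpha|$,
\begin{equation}\label{eq:price-bound}
 \nu\le|\alpha'-\alpha|+|\beta'-\beta|\le W+W'.
\end{equation}

\begin{definition}[Plan]
A \emph{plan} is a sequence $(\alpha_e,\beta_e)\in[0,\infty)^2$, $0\le e\le N$, such that at each round $e$,
\[
 (\alpha_e,\beta_e)=(\alpha_{e-1}-\lambda_e,\ \beta_{e-1}+\lambda_e)\quad\text{for some }\lambda_e>0.
\]
Let $W_e=\alpha_e+\beta_e$, and let $\nu_e$ be the price of the move at call $e$. The \emph{length} of the plan is
\begin{equation}\label{eq:length}
 \ell=\frac12\Big(W_0+W_N+\sum_{e\in\calC}\nu_e\Big)
 =W_0+\sum_{e\in\calC}\frac{\nu_e+W_e-W_{e-1}}2 .
\end{equation}
Its \emph{cost} is $\ell+\sum_{e\in\calT}1/(4\lambda_e)$, and $V(\bb)$ is the infimum of the costs.
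\end{definition}
A positive multiple of a plan is a plan. Optimizing the multiple gives
\begin{equation}\label{eq:product}
 V(\bb)^2=\inf_{\text{plans}}\ \ell\sum_{e\in\calT}\frac1{\lambda_e}.
\end{equation}
If $(W_e)$ is unimodal and $\nu^0_e\le|W_e-W_{e-1}|$ at every call, then $\ell=\max_eW_e$.

Two identities will be used. Suppose $\alpha,\alpha'\ge0$ and $\alpha'=\alpha+2\mu+\sigma$. Expansion gives
$4(\alpha\sigma-\mu^2)=\big(\sigma-(\sqrt{\alpha'}-\sqrt\alpha)^2\big)\big((\sqrt{\alpha'}+\sqrt\alpha)^2-\sigma\big)$, so
\begin{equation}\label{eq:psd}
 \begin{pmatrix}\alpha&\mu\\\mu&\sigma\end{pmatrix}\succeq0
 \iff(\sqrt{\alpha'}-\sqrt\alpha)^2\le\sigma\le(\sqrt{\alpha'}+\sqrt\alpha)^2.
\end{equation}
When these conditions hold, all vectors $X,Y$ satisfy
\begin{equation}\label{eq:merge}
 \alpha'\Big\lVert X+\frac{\mu+\sigma}{\alpha'}(Y-X)\Big\rVert^2\le\alpha\norm X^2+2\mu\ip XY+\sigma\norm Y^2.
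\end{equation}
For $\alpha'>0$, the right side exceeds the left by $(\alpha\sigma-\mu^2)\norm{X-Y}^2/\alpha'$. A step size with zero denominator is read as zero, and \eqref{eq:merge} then follows from positive semidefiniteness.

\section{Exact regret under a prescribed schedule}\label{sec:exact}
\begin{theorem}[Exact characterization]\label{thm:exact}
For every $T\ge1$, every schedule $\bb$, and all $G,D>0$,
\[
 \calR(\bb;G,D)=GD\,V(\bb).
\]
A deterministic learner attains this value on every realized loss sequence. It stores three vectors and uses one subgradient per round. The lower bound holds for randomized learners and oblivious linear losses.
\end{theorem}

\subsection{Achievability: three vectors and one potential}\label{sec:upper}
Take $G=D=1$ and fix a plan. The learner holds weights $(\alpha,\beta)$, initially $(\alpha_0,\beta_0)$, and vectors $x,y,z$, all initially $c$. It uses two operations.

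\paragraph{Gradient update.}
Given $0<\lambda\le\alpha$ and a vector $g$, keep $x$ and $z$ and set
\begin{equation}\label{eq:grad-update}
 y'=\frac{\beta y+\lambda x-g/2}{\beta+\lambda},\qquad(\alpha',\beta')=(\alpha-\lambda,\beta+\lambda).
\end{equation}

\paragraph{Oracle update.}
Given target weights $(\alpha',\beta')$ with $\alpha'\ge\alpha$, let $\nu$ be the price of the move. By \eqref{eq:price} and \eqref{eq:price-bound}, we can write $\nu=\sigma+\bar\sigma$ with
\[
 (\sqrt{\alpha'}-\sqrt\alpha)^2\le\sigma\le\alpha'-\alpha,\qquad
 (\sqrt{\beta'}-\sqrt\beta)^2\le\bar\sigma\le|\beta'-\beta|.
\]
Set
\[
 \mu=\frac{\alpha'-\alpha-\sigma}2,\quad\bar\mu=\frac{\beta'-\beta-\bar\sigma}2,\quad
 d=\frac{\nu+W'-W}2,\quad\delta=\frac{\nu-W'+W}2.
\]
Make the single call $v=\LOO_K\big(\mu(x-z)+\bar\mu(y-z)\big)$ and put
\begin{equation}\label{eq:oracle-update}
 x'=x+\frac{\mu+\sigma}{\alpha'}(v-x),\qquad
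 y'=y+\frac{\bar\mu+\bar\sigma}{\beta'}(v-y),\qquad
 z'=z+\frac d{W'}(v-z).
\end{equation}
Since $\mu,\sigma\ge0$ and $\alpha'=\alpha+2\mu+\sigma$, the point $x'$ is a convex combination of $x$ and $v$. Hence $x$ stays in $K$. The definitions and \eqref{eq:price-bound} also give
\begin{equation}\label{eq:relations}
 d\ge0,\quad 0\le\delta\le W,\quad d+\delta=\nu,\quad W'=(W-\delta)+d,\quad\mu+\bar\mu+\delta=0.
\end{equation}

\paragraph{The potential.}
For the analysis only, keep a probability measure $\pi$ on $K$ with mean $z$. It starts as the point mass at $c$. An oracle update multiplies it by $1-d/W'$ and adds mass $d/W'$ at $v$. Let $F(a)=\int\norm{s-a}^2\,d\pi(s)$, so that $F\le1$ on $K$. For a comparator $u\in K$, define
\begin{equation}\label{eq:potential}
 \Phi=\alpha\norm{x-u}^2+\beta\norm{y-u}^2+W\big(1-F(u)\big).
\end{equation}
This quantity is nonnegative and initially equals $W_0$.

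\begin{lemma}[One update]\label{lem:step}
A gradient update satisfies $\ip g{x-u}+\Phi'-\Phi\le\norm g^2/(4\lambda)$. An oracle update satisfies $\Phi'-\Phi\le d$.
\end{lemma}
\begin{proof}
In \eqref{eq:grad-update}, $y'$ is a weighted mean of $y$ and $x-g/(2\lambda)$. Convexity gives
\[
 (\beta+\lambda)\norm{y'-u}^2\le\beta\norm{y-u}^2+\lambda\norm{x-u}^2-\ip g{x-u}+\frac{\norm g^2}{4\lambda},
\]
which is the first claim.

By \eqref{eq:relations}, the query of an oracle update equals $\mu(x-u)+\bar\mu(y-u)+\delta(z-u)$. Its inner product with $v-u$ is at most zero. Apply \eqref{eq:merge} to $(x-u,v-u)$ and, with the weights $\beta,\bar\mu,\bar\sigma$, to $(y-u,v-u)$. The first two terms of $\Phi$ increase by at most
\begin{align*}
 2\ip{\mu(x-u)+\bar\mu(y-u)}{v-u}+\nu\norm{v-u}^2
 &\le-2\delta\ip{z-u}{v-u}+(d+\delta)\norm{v-u}^2\\
 &=d\norm{v-u}^2+\delta\big(F(v)-F(u)\big).
\end{align*}
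The equality holds because $\pi$ has mean $z$. The third term of $\Phi$ changes by $d(1-\norm{v-u}^2)-\delta(1-F(u))$. Adding the two gives $\Phi'-\Phi\le d-\delta(1-F(v))\le d$.
\end{proof}

\paragraph{The learner.}
At a round $e$, play $x$, take a subgradient $g$ of the loss at $x$, and apply the gradient update with $(\lambda_e,g)$. At a call $e$, apply the oracle update with target $(\alpha_e,\beta_e)$. If $\alpha_e<\alpha_{e-1}$, precede it by a gradient update with $\lambda=\alpha_{e-1}-\alpha_e$ and $g=0$.

\begin{proposition}[Every plan is achievable]\label{prop:upper}
This learner is admissible, and on every loss sequence its regret is at most the cost of the plan.
\end{proposition}
\begin{proof}
The learner makes one query per permitted call and always plays in $K$. A preliminary update with $g=0$ does not increase $\Phi$ or change $W$. The move that follows it changes only $\beta$, so its price is $|W_e-W_{e-1}|\le\nu_e$. Thus every call increases $\Phi$ by at most $(\nu_e+W_e-W_{e-1})/2$. At a round, $f_t(x)-f_t(u)\le\ip g{x-u}$ and $\norm g\le1$. Sum Lemma~\ref{lem:step} over all events, and use \eqref{eq:length} and $\Phi\ge0$.
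\end{proof}

\subsection{Lower bound: dual profiles and hidden chains}\label{sec:lower}
We first identify the dual of the path problem. We then realize its solutions as polytopes, and finally hide those polytopes from the learner.

\paragraph{The dual program.}
A \emph{profile} consists of real numbers $H_e,\rho_e,A_e$ for $0\le e\le N$, numbers $s_e,U_e$ for each call, and a number $\eps_e$ for each round. For $X\in\{H,\rho\}$ write
\[
 M_e(X)=\begin{pmatrix}X_{e-1}-X_e&s_e-X_e\\s_e-X_e&U_e-X_e\end{pmatrix}.
\]
A matrix is copositive if its quadratic form is nonnegative on the nonnegative quadrant. A profile must satisfy
\begin{equation}\label{eq:profile}
\begin{aligned}
 \text{ends:}\quad&H_0\le A_0,\quad\rho_0\le A_0,\quad H_N\ge0,\quad\rho_N\ge0,\quad A_N\le1;\\
 \text{all events:}\quad&A_{e-1}\le A_e;\\
 \text{rounds:}\quad&H_e\le H_{e-1},\quad\rho_e\le\rho_{e-1},\quad\eps_e^2\le H_e-\rho_e;\\
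 \text{calls:}\quad&U_e\le A_e,\quad A_{e-1}+U_e-2s_e\le1,\quad M_e(H)\text{ copositive},\quad M_e(\rho)\succeq0.
\end{aligned}
\end{equation}
In the instance built below, the squared distance from the comparator to any point in the hull of the replies lies between $H_e$ and $A_e$. Its squared distance to the revealed subspace is $\rho_e$. Profiles form a convex set. The constraints imply $H_e\le1$ and $\rho_e\ge0$, so $|\eps_e|\le1$.

\begin{lemma}[Duality]\label{lem:dual}
For any positive weights $(\gamma_e)_{e\in\calT}$, there is a plan with
\[
 \ell+\sum_{e\in\calT}\frac{\gamma_e^2}{4\lambda_e}\le\sup_{\text{profiles}}\sum_{e\in\calT}\gamma_e\eps_e.
\]
\end{lemma}
\begin{proof}
We use Slater's theorem for conic constraints \citep[Section~5.9]{boyd2004}. If a concave maximization problem has finite value and a strictly feasible point, then for some multipliers in the dual cones, the unconstrained supremum of its Lagrangian equals that value.

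For strict feasibility, take $H_e=1/(5e+5)$, $\rho_e=H_e/2$, $U_e=1/4$, $s_e=\eps_e=0$, and $A_e$ strictly increasing in $(1/4,1/3)$. Both matrices $M_e(X)$ are positive definite because $1/X_e>1/X_{e-1}+4$.

The Lagrangian is
\begin{align*}
 &\alpha^\circ(A_0-H_0)+\beta^\circ(A_0-\rho_0)+\alpha_NH_N+\beta_N\rho_N+n_{N+1}(1-A_N)+\sum_{e=1}^Nn_e(A_e-A_{e-1})\\
 &+\sum_{e\in\calT}\Big[\gamma_e\eps_e+\lambda_e(H_e-\rho_e-\eps_e^2)+\alpha_{e-1}(H_{e-1}-H_e)+\beta_{e-1}(\rho_{e-1}-\rho_e)\Big]\\
 &+\sum_{e\in\calC}\Big[d_e(A_e-U_e)+\delta_e(1-A_{e-1}-U_e+2s_e)+\ip{Z_e}{M_e(H)}+\ip{\bar Z_e}{M_e(\rho)}\Big].
\end{align*}
Its scalar multipliers are nonnegative. Its matrix multipliers, whose entries we name by
\[
 Z_e=\begin{pmatrix}\alpha_{e-1}&\mu_e\\\mu_e&\sigma_e\end{pmatrix},\qquad
 \bar Z_e=\begin{pmatrix}\beta_{e-1}&\bar\mu_e\\\bar\mu_e&\bar\sigma_e\end{pmatrix},
\]
are positive semidefinite; for $Z_e$ this holds because every positive semidefinite matrix is copositive. This notation defines $\alpha_e,\beta_e\ge0$ exactly once for each $0\le e\le N$.

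The supremum is finite, so $\lambda_e>0$ and the coefficient of each variable $H_e,\rho_e,A_e,s_e,U_e$ vanishes. The variables $H_0,\rho_0$ give $\alpha^\circ=\alpha_0$ and $\beta^\circ=\beta_0$. At a round, $H_e,\rho_e$ give $\alpha_e=\alpha_{e-1}-\lambda_e$ and $\beta_e=\beta_{e-1}+\lambda_e$. Hence $(\alpha_e,\beta_e)$ is a plan. At a call, $H_e,\rho_e,s_e,U_e$ give
\[
 \alpha_e=\alpha_{e-1}+2\mu_e+\sigma_e,\quad\beta_e=\beta_{e-1}+2\bar\mu_e+\bar\sigma_e,\quad
 \mu_e+\bar\mu_e=-\delta_e,\quad\sigma_e+\bar\sigma_e=d_e+\delta_e.
\]
It follows that $W_e-W_{e-1}=d_e-\delta_e$. Together with \eqref{eq:psd}, this shows $d_e+\delta_e\ge\nu_e$, and therefore $d_e\ge(\nu_e+W_e-W_{e-1})/2$.

Summing the coefficients of all the $A_e$ gives $n_{N+1}+\sum\delta_e=W_0+\sum d_e$. The left side is the constant term of the Lagrangian, and the right side is at least $\ell$ by \eqref{eq:length}. Maximizing over $\eps_e$ adds $\gamma_e^2/(4\lambda_e)$ for each round.
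\end{proof}

\paragraph{Realizing a profile.}
Let $E_0,\dots,E_{N+1}$ be mutually orthogonal planes, and write $E_{\le e}=E_0\oplus\dots\oplus E_e$. A \emph{chain} consists of $v_0=0$, a point $u=v_{N+1}\in E_{\le N+1}$, and a point $v_e$ for each call. All pairwise distances must be at most one, and
\begin{equation}\label{eq:chain}
 v_e\in E_{\le e},\qquad v_e-u\perp E_{\le e-1}\qquad(e\in\calC).
\end{equation}
Let $m_e$ be the projection of $u$ onto $E_{\le e}$, and let $P_e$ be the convex hull of the chain points with index at most $e$. The \emph{margin} of a round $e$ is $\operatorname{dist}(m_e,P_e)$.

Let $g_e\in E_{\le e}$ be the unit vector pointing from $m_e$ to its nearest point in $P_e$, or zero if the margin is zero. The projection inequality and \eqref{eq:chain} give
\begin{equation}\label{eq:separator}
 \ip{g_e}{x-u}\ge\operatorname{dist}(m_e,P_e)\quad(x\in P_e),\qquad\ip{g_e}{v_i-u}=0\quad(i>e).
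\end{equation}

\begin{lemma}[Profiles are chains]\label{lem:realize}
For every profile there is a chain in which each round $e$ has margin at least $\eps_e$.
\end{lemma}
\begin{proof}
Choose $a_e\in E_e$ as follows. Let $\norm{a_0}^2=A_0-\rho_0$ and $\norm{a_{N+1}}^2=\rho_N$. At a round, let $\norm{a_e}^2=\rho_{e-1}-\rho_e$. At a call, choose $a_e,p_e\in E_e$ with Gram matrix $M_e(\rho)$. Put $u=-\sum_ia_i$, so that $m_e=-\sum_{i\le e}a_i$, and put $v_e=m_e+p_e$. Then $v_e-u=p_e+\sum_{i>e}a_i$. This proves \eqref{eq:chain} and gives
\[
 \norm u^2=A_0,\quad\norm{m_e-u}^2=\rho_e,\quad\norm{v_e-u}^2=U_e,\quad
 \ip{x-u}{v_e-u}=s_e\quad(x\in E_{\le e-1}).
\]
Every chain point of index $i\le N$ has squared distance at most $A_i\le1$ from $u$. If $i<e$ and $e$ is a call, then $\norm{v_i-v_e}^2\le A_{e-1}+U_e-2s_e\le1$. So the points form a chain.

We claim that $\norm{x-u}^2\ge H_e$ on $P_e$. This holds at $e=0$ and is preserved at rounds. At a call, for $x\in P_{e-1}$ and $0\le\tau\le1$, copositivity gives
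\[
 \norm{(1-\tau)x+\tau v_e-u}^2\ge(1-\tau)^2H_{e-1}+2\tau(1-\tau)s_e+\tau^2U_e\ge H_e.
\]
Finally, $P_e\subset E_{\le e}$, so every $x\in P_e$ has $\norm{x-m_e}^2=\norm{x-u}^2-\rho_e\ge H_e-\rho_e$.
\end{proof}

\paragraph{Hiding a chain.}
Fix a chain, a radius $r>0$, and an integer $k$. Choose an orthonormal basis of each plane. Embed the chain isometrically in $\R^{2k(N+2)}$ by sending each basis vector to an independent uniform element of $\{\pm k^{-1/2}\}^k$, placed in its own block of $k$ coordinates. Let $\xi_e$ denote the signs used for $E_e$. We keep the same names for the embedded objects.

Put $\kappa=r/(N+2)$ and $r_i=r-i\kappa$. With $i$ ranging over the indices of chain points, define
\[
 K_e=\conv\bigcup_{i\le e}B(v_i,r_i),\qquad K=K_{N+1}.
\]
Each $K_e$ contains the supplied ball $B(0,r)$ and has diameter at most $1+2r$. Its oracle normalizes a nonzero query to a unit vector $\theta$, finds the least $i\le e$ minimizing $\ip\theta{v_i}-r_i$, and returns $v_i-r_i\theta$. It answers the zero query with $0$. These oracles are exact and measurable.

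We may assume that a learner obeys its caps on every run and fills unused calls with zero queries. The next lemma does not require the learner's rounds to be those of the chain.

\begin{lemma}[One chain point per call]\label{lem:hide}
Fix a chain and $r,\eta>0$, and let $k$ be sufficiently large. Consider a learner that is almost surely feasible on every instance with ball $B(0,r)$ and diameter bound $1+2r$, and that makes one call for each $e\in\calC$, in order. Suppose the losses come from a finite set, and each loss shown before call $e$ is determined by the preceding transcript and $\xi_0,\dots,\xi_{e-1}$.

With probability at least $1-\eta$ over the signs and the seed, the run on $K$ has the following property for all $0\le e\le N$. Every action preceded only by calls of index at most $e$ lies within distance $r$ of $P_e$.
\end{lemma}
\begin{proof}
Consider the auxiliary run in which call $e$ is answered by the oracle of $K_e$. Its normalized query $\theta_e$ is a function of the seed and $\xi_0,\dots,\xi_{e-1}$; set $\theta_e=0$ if the query is zero or is never made. Condition on these variables.

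For a chain point with $i\ge e$, the vector $v_i-m_{e-1}$ is the projection of $v_i$ onto $E_e\oplus\dots\oplus E_{N+1}$. Its coordinates have fixed magnitudes at most $k^{-1/2}$ and independent uniform signs. Hoeffding's inequality bounds the probability that a random signed sum $\sum_j\pm c_j$ has modulus at least $t$ by $2\exp(-t^2/(2\sum_jc_j^2))$ \citep{hoeffding1963}. Hence, except with probability $2(N+1)^2\exp(-k\kappa^2/8)\le\eta$,
\[
 |\ip{\theta_e}{v_i-m_{e-1}}|<\kappa/2\qquad\text{for all calls $e$ and all }i\ge e.
\]
On this event, $\ip{\theta_e}{v_i}-r_i>\ip{\theta_e}{v_e}-r_e$ whenever $i>e$. So all the bodies $K_{e'}$ with $e'\ge e$ give the same reply at call $e$. By induction, the auxiliary run is the run on $K$. Until a call of index greater than $e$ is made, it is also the run on $K_e$ with the same losses.

There are finitely many choices of signs, bodies $K_e$, and loss sequences. Almost every seed is therefore feasible for all of them simultaneously. For such a seed, the actions in question lie in $K_e\subseteq P_e+B(0,r)$.
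\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take any chain for $\bb$, with sum of margins $S$, and use the loss $x\mapsto\ip{g_e}x$ at round $e$. This loss depends only on $\xi_0,\dots,\xi_e$, so Lemma~\ref{lem:hide} applies. By \eqref{eq:separator}, regret against $u$ is at least $S-Tr$ on the event of that lemma, and at least $-Tr$ on every feasible run. Averaging gives one fixed choice of signs for which the expected regret is at least $(1-\eta)S-Tr$. Thus
\[
 (1+2r)\,\calR(\bb;1,1)\ge(1-\eta)S-Tr.
\]
Let $r,\eta\to0$. By Lemma~\ref{lem:realize} and Lemma~\ref{lem:dual} with $\gamma_e=1$, some plan has cost at most $\calR(\bb;1,1)$. By Proposition~\ref{prop:upper}, every plan has cost at least $\calR(\bb;1,1)$. That plan therefore attains $V(\bb)$, and its learner is minimax.
\end{proof}

\begin{remark}[Two rounds and one call]
For $\bb=(0,1)$, the plan $(\frac54,0),(\frac14,1),(1,\frac14),(0,\frac54)$ has length $\frac32$, so \eqref{eq:product} gives $V\le\sqrt3$. Take unit vectors $e_1\in E_1$ and $e_2\in E_2$, and let $v_2,u=\frac{\sqrt3}2e_1\pm\frac12e_2$. This chain is an equilateral triangle, and both margins are $\sqrt3/2$. The minimax regret is therefore $\sqrt3\,GD$.
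\end{remark}

\subsection{Consequences: symmetry, constants, and uneven schedules}\label{sec:consequences}
\begin{corollary}[Time reversal]\label{cor:reverse}
The minimax regret does not depend on $b_0$. It is unchanged when $(b_1,\dots,b_{T-1})$ is replaced by $(b_{T-1},\dots,b_1)$.
\end{corollary}
\begin{proof}
A plan can stand still during the initial calls at no cost. Conversely, deleting these calls does not increase its length, because $W_{b_0}\le W_0+\sum_{e\le b_0}\nu_e$. Now take $b_0=0$. The sequence $(\beta_{N-e},\alpha_{N-e})$ is a plan for the reversed schedule with the same cost.
\end{proof}

The remaining lower estimates rest on one inequality for plans.

\begin{lemma}[Total movement of a plan]\label{lem:energy}
Extend a plan by two artificial calls, indexed $0$ and $N+1$, which move from the origin and back to it. Put $\chi_e=(\alpha_e-\beta_e)/2$, and let $h_e=\chi_e-\chi_{e-1}$ at each of the $Q+2$ calls. Then
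\begin{equation}\label{eq:energy}
 \max_eW_e\le\ell,\qquad\sum_eh_e^2\le\frac{Q+1}{Q+2}\,\ell^2.
\end{equation}
Consequently, for all nonnegative weights $\gamma_e$,
\begin{equation}\label{eq:weighted}
 \ell+\sum_{e\in\calT}\frac{\gamma_e^2}{4\lambda_e}\ge(Q+1)^{-1/4}\sum_{e\in\calT}\gamma_e.
\end{equation}
\end{lemma}
\begin{proof}
The artificial calls have prices $W_0$ and $W_N$, so the $Q+2$ prices sum to $2\ell$. Let $S_e$ be their partial sums. Since $W$ starts and ends at zero and changes by at most $\nu_e$ at a call, $W_e\le\min\{S_e,2\ell-S_e\}\le\ell$.

Factor $\alpha_e-\alpha_{e-1}$ and $\beta_e-\beta_{e-1}$ as differences of squares. Cauchy--Schwarz gives
\[
 4h_e^2\le\nu_e^0\,(2W_{e-1}+2W_e-\nu^0_e)\le\nu_e\,(2W_{e-1}+2W_e-\nu_e),
\]
where the second step uses $\nu_e^0\le\nu_e\le W_{e-1}+W_e$. The trapezoid rule underestimates the integral of a concave function, so
\[
 \sum_e\nu_e\frac{W_{e-1}+W_e}2\le\int_0^{2\ell}\min\{S,2\ell-S\}\,dS=\ell^2.
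\]
Also $\sum_e\nu_e^2\ge4\ell^2/(Q+2)$. These three estimates prove \eqref{eq:energy}.

A round lowers $\chi$ by $\lambda_e$, and $\chi$ starts and ends at zero. Hence $\sum\lambda_e=\sum h_e\le\ell\sqrt{Q+1}$. By Cauchy--Schwarz, the left side of \eqref{eq:weighted} is at least $\ell+(\sum\gamma_e)^2/(4\ell\sqrt{Q+1})$. Minimizing over $\ell$ completes the proof.
\end{proof}

\begin{corollary}[The leading constant is one]\label{cor:one}
Every schedule with $Q$ calls has $\calR(\bb;G,D)\ge GD\,\Psi(T,Q+1)$. With one call between consecutive rounds, every $T\ge1$ satisfies
\begin{equation}\label{eq:one}
 T^{3/4}\le\frac{\calR(\bb;G,D)}{GD}\le T^{3/4}+\frac{2+\log T}{2\,T^{1/4}}.
\end{equation}
\end{corollary}
\begin{proof}
Taking $\gamma_e=1$ in \eqref{eq:weighted} gives $V\ge T(Q+1)^{-1/4}$. Since $\lambda_e\le W_e\le\ell$, equation \eqref{eq:product} gives $V\ge\sqrt T$. The one-call schedule has $Q=T-1$, so only the upper bound in \eqref{eq:one} remains.

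Define $w_1=\sqrt2$ and $w_{j+1}=w_j+w_j^{-1}+w_j^{-5}$, and put $n=\lceil(T+1)/2\rceil$. In the $t$th round, take $W=w_{\min\{t,2n-t\}}$ and move from $\frac12(W+1,W-1)$ to $\frac12(W-1,W+1)$. This specifies a plan with all $\lambda_e=1$.

Each call joins two levels $w$ and $w+\omega$, in either order, where $\omega=w^{-1}+w^{-5}$. With $p=w(w+\omega)-1$, direct substitution gives
\[
 \nu^0=2w+\omega-\sqrt{p-\omega}-\sqrt{p+\omega}.
\]
Since $\omega\le2/w$, we have $p=w^2+w^{-4}\ge w^2+\omega^2/(4w^2)$. Hence $p\pm\omega\ge(w\pm\omega/(2w))^2$, and $\nu^0\le\omega$. The levels are unimodal, so $\ell=w_n$.

The recursion gives $2\le w_{j+1}^2-w_j^2\le2+3/w_j^2$. Therefore $w_j^2\ge2j$, and
\[
 w_n^2\le2n+\frac32\sum_{j<n}\frac1j\le T+\frac72+\frac32\log T.
\]
Now use $V\le\sqrt{Tw_n}$ and $(T+a)^{1/4}\le T^{1/4}+a/(4T^{3/4})$.
\end{proof}

For a general schedule, the path problem behaves like a queue in which rounds add work and calls remove it. Given $\lambda_e>0$ for each round and $h_e\ge0$ for each call, define the \emph{backlog}
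\[
 L(\lambda,h)=\max_I\Big(\sum_{e\in I\cap\calT}\lambda_e-\sum_{e\in I\cap\calC}h_e\Big),
\]
where $I$ ranges over intervals of events. The next bounds determine $V$ within a factor of two, and they agree to first order when the backlog is negligible.

\begin{proposition}[Queue bounds]\label{prop:queue}
For every schedule,
\[
 \inf_{\lambda,h}\ \max\{\norm h,L(\lambda,h)\}\sum_{e\in\calT}\frac1{\lambda_e}
 \ \le\ V(\bb)^2\ \le\
 \inf_{\lambda,h}\ \big(\norm h+3L(\lambda,h)\big)\sum_{e\in\calT}\frac1{\lambda_e}.
\]
\end{proposition}
\begin{proof}
Given a plan, take the positive parts of the numbers $h_e$, $e\in\calC$, from Lemma~\ref{lem:energy}. Their norm is at most $\ell$. The backlog is at most $\max\chi-\min\chi\le\ell$, because $|\chi_e|\le W_e/2$. This proves the lower bound.

For the upper bound, fix $\lambda,h$ and write $L=L(\lambda,h)$. Start a queue at $\zeta_0=0$. Add $\lambda_e$ at a round, and set $\zeta_e=\max\{\zeta_{e-1}-h_e,0\}$ at a call. Then $0\le\zeta_e\le L$. Replace $h_e$ by $\zeta_{e-1}-\zeta_e$; this does not increase $\norm h$ and ensures $h_e\le L$. Define a plan by
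\[
 \phi_e^2=\frac12\min\Big\{\sum_{i\le e}h_i^2,\sum_{i>e}h_i^2\Big\},\quad
 w_e=\phi_e+\frac L2,\quad\alpha_e=w_e+L-\zeta_e,\quad\beta_e=w_e+\zeta_e,
\]
with $\phi_e\ge0$. Its sequence $W_e=2\phi_e+2L$ is unimodal and at most $\norm h+2L$.

At a call, put $\omega=|w_e-w_{e-1}|$ and $w=\min\{w_{e-1},w_e\}$. We have $|\phi_e^2-\phi_{e-1}^2|\le h_e^2/2$, which implies $\omega\le h_e\le L$. Equality $|\phi_e^2-\phi_{e-1}^2|=h_e^2/2$ holds at all but at most one call. When it holds, $h_e^2=2\omega(2w-L+\omega)\le4\omega w$, and so
\[
 \nu^0_e\le\frac{(h_e+\omega)^2+(h_e-\omega)^2}{(\sqrt w+\sqrt{w+\omega})^2}
 \le\frac{2\omega(4w+\omega)}{4w+\omega}=|W_e-W_{e-1}|.
\]
At the exceptional call, \eqref{eq:price-bound} gives $\nu_e\le2h_e\le2L$. Hence $\ell\le\max_eW_e+L\le\norm h+3L$, and \eqref{eq:product} applies.
\end{proof}

\begin{corollary}[Calls with a prescribed density]\label{cor:density}
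Let $\varphi$ be a continuous positive probability density on $[0,1]$. Place round $t$ at time $t/T$, and place call $j\le Q$ at the time $\tau_j$ defined by $\int_0^{\tau_j}\varphi=j/Q$. Calls go first at ties. If $Q\to\infty$ and $Q/T^2\to0$, then
\[
 \calR(\bb;G,D)=(1+o(1))\,GD\,\frac T{Q^{1/4}}\Big(\int_0^1\varphi^{-1/3}\Big)^{3/4}.
\]
\end{corollary}
\begin{proof}
Write $J=\int_0^1\varphi^{-1/3}$ and $\Gamma(s)=\int_0^s\varphi^{1/3}$. Give the $t$th round $\lambda=\Gamma(t/T)-\Gamma((t-1)/T)$, and give the $j$th call $h=\Gamma(\tau_j)-\Gamma(\tau_{j-1})$. Both partial sums follow $\Gamma$, so $L=O(1/T+1/Q)=o(Q^{-1/2})$. Riemann sums give $\sum1/\lambda\sim T^2J$ and $\norm h^2\sim J/Q$. Proposition~\ref{prop:queue} yields the upper bound.

For the lower bound, rescale any $\lambda,h$ so that $\max\{\norm h,L\}=1$. Split $[0,1]$ into a fixed number $M$ of equal intervals. The $i$th contains $T_i\sim T/M$ rounds and $Q_i\sim Q\varphi_i/M$ calls, where $\varphi_i$ is the mean of $\varphi$ on it. Let $\eta_i$ be $Q_i^{-1/2}$ plus the norm of $h$ restricted to this interval. Then $\norm\eta\le1+o(1)$ uniformly, and the values of $\lambda$ in the interval sum to at most $\sqrt{Q_i}\,\eta_i$. The Cauchy--Schwarz and H\"older inequalities give
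\[
 \sum_e\frac1{\lambda_e}\ge\sum_i\frac{T_i^2}{\sqrt{Q_i}\,\eta_i}
 \ge\frac1{\norm\eta}\Big(\sum_i\frac{T_i^{4/3}}{Q_i^{1/3}}\Big)^{3/2}
 \ge(1-o(1))\frac{T^2}{\sqrt Q}\Big(\frac1M\sum_i\varphi_i^{-1/3}\Big)^{3/2}.
\]
Apply Proposition~\ref{prop:queue} and then let $M\to\infty$.
\end{proof}
Thus $Q$ calls with density $\varphi$ are worth $Q/J^3$ evenly spaced calls. By Jensen's inequality $J\ge1$, with equality only for the uniform density.

\section{Joint budgets with freely timed calls}\label{sec:joint}
We return to the budgets of \citet{aggarwal2026}. The learner may make $Q$ calls in total and $B\in\{1,2,\dots,\infty\}$ calls in each round. It chooses their timing adaptively, and a round's calls may precede or follow its action. Let $\calR^{\det}_{\rm joint}(T,Q,B)$ be the minimax regret of deterministic learners. Let $\calR_{\rm round}(T,B)$ be that of randomized learners with only a finite per-round cap.

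\begin{theorem}[Sharp constants under oracle budgets]\label{thm:joint}
\leavevmode
\begin{enumerate}
\item[(a)] With $q=1+\min\{Q,BT\}$,
\[
 \frac T{q^{1/4}}\le\frac{\calR^{\det}_{\rm joint}(T,Q,B)}{GD}
 \le\frac T{q^{1/4}}\Big(1+\frac3{\sqrt q}+\frac{3\sqrt q}T\Big)^{1/2}.
\]
The lower bound also holds for randomized learners if the adversary sees how many calls have been made.
\item[(b)] With $q=1+BT$,
\[
 \max\Big\{\sqrt T,\ \frac T{q^{1/4}}-2\sqrt T\Big\}\le\frac{\calR_{\rm round}(T,B)}{GD}\le\frac T{q^{1/4}}+\sqrt{6T}.
\]
For $B\ge2$, the middle quantity is also at most $\sqrt T\sec^{BT}(\pi/(2B))$.
\end{enumerate}
In particular, $\calR_{\rm round}(T,B)\sim GD\,\Psi(T,1+BT)$ whenever $B/T\to0$ or $B/T\to\infty$.
\end{theorem}

\subsection{An equalizing chain and the proof}
When the timing is not known in advance, the chain needs a large margin after every possible number of calls.

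\begin{lemma}[Equal margins]\label{lem:equal}
Consider the schedule with $q$ rounds and one call between consecutive rounds. For each $\eps<q^{-1/4}$, it has a chain in which every margin exceeds $\eps$.
\end{lemma}
\begin{proof}
The vectors $(\eps_e)$ that occur in profiles form a bounded convex set. Suppose it misses the open convex set on which all coordinates exceed $\eps$. Separation gives nonzero weights $\gamma_e\ge0$ with $\sum\gamma_e\eps_e\le\eps\sum\gamma_e$ for every profile. However, Lemma~\ref{lem:dual} and \eqref{eq:weighted} give $\sup\sum\gamma_e\eps_e\ge q^{-1/4}\sum\gamma_e$ for positive weights. Boundedness extends this to nonnegative weights, a contradiction. Now apply Lemma~\ref{lem:realize}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Take $G=D=1$.

\emph{Upper bounds.} Use the schedule with $\lfloor(t-1)q/T\rfloor$ calls before round $t$, making each round's calls after its feedback. It uses at most $q-1$ calls. If $q\le BT$, a round contains at most $\lceil q/T\rceil\le B$ of them. If $q=BT+1$, exactly $(t-1)B$ calls precede round $t$. So both caps hold. With $\lambda_e=1/T$ and $h_e=1/q$, we have $\norm h\le q^{-1/2}$ and $L\le1/T+1/q$. Proposition~\ref{prop:queue} gives
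\[
 V^2\le\frac{T^2}{\sqrt q}+\frac{3T^2}q+3T.
\]
This is the upper bound in (a). It implies the first upper bound in (b), where $q\ge T$.

For the second, start a plan at $(1,0)$ and write its points as $W(\sin^2\psi,\cos^2\psi)$. Each round moves $(W,0)$ to $(0,W)$. Each of the next $B$ calls increases $\psi$ by $\pi/(2B)$ and multiplies $W$ by $\sec^2(\pi/(2B))$. Every call then has $\nu^0=W'-W$. Thus $\ell\le\sec^{2BT}(\pi/(2B))$ and $\lambda_e\ge1$, and \eqref{eq:product} applies.

\emph{Lower bound in (a).} Hide the chain of Lemma~\ref{lem:equal}. Its $j$th call is event $2j$, and the following round is event $2j+1$. When the learner plays after making $j$ calls, show it the loss $\ip{g_{2j+1}}\cdot$. Its next call has index $2j+2$, so Lemma~\ref{lem:hide} applies, with unused calls placed after the last round. By \eqref{eq:separator}, the expected regret is at least $(1-\eta)T\eps-Tr$. For a deterministic learner, fixing the signs also fixes the loss sequence. Rescale the diameter, and let $r,\eta\to0$ and $\eps\to q^{-1/4}$.

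\emph{Lower bound in (b).} The learner is admissible for the schedule with every $b_t=2B$, so Corollary~\ref{cor:one} gives the bound $\sqrt T$. For the other term, hide the chain of Lemma~\ref{lem:equal} with $q=BT+1$, and pad every round to exactly $B$ calls. Write $e_t=2tB+1$. Let $\Pi_t$ be the coordinate projection onto the blocks that contain $E_0,\dots,E_{e_t}$; it does not depend on the signs. Use the oblivious convex $1$-Lipschitz losses
\[
 f_t(x)=\norm{\Pi_tx-m_{e_{t-1}}}.
\]
The loss $f_t$ depends only on $\xi_0,\dots,\xi_{e_{t-1}}$, and every call of round $t$ has index greater than $e_{t-1}$. So Lemma~\ref{lem:hide} applies however the learner divides the round's calls. On its event, $x_t$ lies within $r$ of $P_{e_t}$.

Put $\Delta_t=\norm{m_{e_t}-m_{e_{t-1}}}$. Then $f_t(u)=\Delta_t$, while $f_t(x_t)\ge\eps-\Delta_t-r$ on that event. Orthogonality gives $\sum_t\Delta_t^2\le\norm u^2\le1$, so $\sum_t\Delta_t\le\sqrt T$. Since the losses are nonnegative, the expected regret is at least $(1-\eta)T\eps-Tr-2\sqrt T$. Fix the signs by averaging and take the same limits as before.

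The final assertion follows from (b), since $\sec^{BT}(\pi/(2B))=\exp(O(T/B))$.
\end{proof}

\begin{remark}[Random timing against oblivious losses]
One case is not settled at the level of constants. The lower bound in (a) reacts to the number of calls made, and the one in (b) relies on the per-round cap. For a randomized learner with a binding total budget and oblivious losses, the upper bound in (a) holds, but we do not prove that its constant is optimal.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For a prescribed schedule of linear optimization calls, dimension-free online convex optimization has an exact solution. Paths in a quadrant give algorithms, dual profiles give hard instances, and their values coincide. The formula shows that a schedule and its reversal are equally useful and quantifies the cost of uneven oracle access. With one call between consecutive rounds, it identifies the minimax regret as $GD\,T^{3/4}$ up to a vanishing additive term.

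\begin{thebibliography}{99}
\bibitem[Abernethy et~al.(2008)]{abernethy2008}
J.~Abernethy, P.~L. Bartlett, A.~Rakhlin, and A.~Tewari. Optimal strategies and minimax lower bounds for online convex games. In \emph{COLT}, 2008.
\bibitem[Aggarwal(2026)]{aggarwal2026}
V.~Aggarwal. Sharp oracle--regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
\bibitem[Boyd and Vandenberghe(2004)]{boyd2004}
S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.
\bibitem[Drori(2017)]{drori2017}
Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{Journal of Complexity}, 39, 2017.
\bibitem[Drori and Taylor(2020)]{drori2020}
Y.~Drori and A.~B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. \emph{Mathematical Programming}, 184, 2020.
\bibitem[Garber and Kretzu(2022)]{garber2022}
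D.~Garber and B.~Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. In \emph{COLT}, 2022.
\bibitem[Hazan and Kale(2012)]{hazan2012}
E.~Hazan and S.~Kale. Projection-free online learning. In \emph{ICML}, 2012.
\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.
\bibitem[Kim et~al.(2023)]{kim2023}
J.~Kim, A.~Ozdaglar, C.~Park, and E.~K. Ryu. Time-reversed dissipation induces duality between minimizing gradient norm and function value. In \emph{NeurIPS}, 2023.
\bibitem[Sinha(2026)]{sinha2026}
M.~Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
\bibitem[Weibel et~al.(2025)]{weibel2025}
J.~Weibel, P.~Gaillard, W.~M. Koolen, and A.~Taylor. Optimized projection-free algorithms for online learning: construction and worst-case analysis. Preprint, 2025.
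\bibitem[Weibel et~al.(2026)]{weibel2026}
J.~Weibel, P.~Gaillard, W.~M. Koolen, and A.~Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
\bibitem[Woodworth and Srebro(2016)]{woodworth2016}
B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem[Zinkevich(2003)]{zinkevich2003}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}
\end{document}
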